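\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{assum}[proposition]{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\M}{\mathbb{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\DJS}{D_{\rm JS}}
\newcommand{\SIC}{{\rm SIC}_{\rm JSD}}
\newcommand{\Ph}{\widehat{P}_n}

\title{Minimal Penalties for Model Choice with the Jensen--Shannon Divergence under Misspecification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schwarz's criterion chooses consistently among nested log-linear models even when none of them contains the true distribution. Corander, Remes and Koski asserted a corresponding property for the JSD-Razor, a likelihood-free criterion that adds a logarithmic penalty to the minimized Jensen--Shannon divergence (JSD). We give counterexamples and determine the limits of such criteria for fixed, compact, nested models of positive categorical distributions. A penalty of $c\sqrt{n\ln\ln n}$ per dimension is strongly consistent for all these models and all positive true distributions if and only if $c\ge 2\max_{x>0}x^{-1/2}\ln(1+x)=1.609\ldots$. Log-linear models suffice for the lower bound. For log-linear models, the logarithmic penalty remains consistent if no best-fitting distribution underestimates a category by a factor larger than $2.373\ldots$, and this factor is optimal. Uniqueness of the best fit does not rescue any penalty $O(n^{\gamma})$ with $\gamma<1/2$. Finally, we characterize the smooth $\phi$-divergences for which a logarithmic penalty is always consistent on log-linear models. None of them stays finite when a simulated sample misses an observed category.
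\end{abstract}

\section{Introduction}

A simulator is seldom an exact description of the source of the data. A criterion for choosing among nested simulator models should therefore find the smallest of the models that approximate the source best. For likelihood-based criteria, such as those of \citet{schwarz} and \citet{hq}, this form of consistency was studied by \citet{nishii} and \citet{sw}. When the best approximation is unique and the Hessian of the fit is nonsingular there, any penalty growing faster than $\ln\ln n$ and more slowly than the sample size $n$ is adequate. For a recent result on such penalties in factor analysis, see \citet{nh}.

\citet{crk} derived a criterion for simulators with categorical output, called the JSD-Razor or $\SIC$. It measures fit by the Jensen--Shannon divergence (JSD), which stays finite even if a simulated sample misses an observed category, and its penalty is logarithmic in $n$. The last proposition of their Section 5.3 asserts that $\SIC$ is almost surely consistent for nested models that all exclude the true distribution. The proof shows that two minimized divergences have the same limit. The criterion, however, multiplies their difference by $2n$, so the rate of convergence matters.

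We show that the assertion fails for the log-linear models of Example 1 of that paper, and we ask what can replace it. Throughout, the models are compact sets of positive distributions on a finite set, the true distribution is positive, and the models do not change with $n$. We examine four possible remedies.

\emph{A larger penalty.} A penalty of $c\sqrt{n\ln\ln n}$ per dimension is consistent for all models and true distributions exactly when $c\ge 1.609\ldots$ (Proposition~\ref{p:const}). The constant does not depend on the number of categories, and restricting attention to log-linear models does not lower it.

\emph{A bound on the misspecification.} For log-linear models, $\SIC$ is consistent if every best-fitting distribution gives each category at least $1/\Lambda^*$ times its true probability, where $\Lambda^*=2.373\ldots$. No larger number has this property (Proposition~\ref{p:ratio}).

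\emph{Uniqueness of the best fit.} For each $\gamma<1/2$ there is a log-linear example with a unique best fit, arbitrarily close in JSD to the true distribution, in which every penalty $O(n^\gamma)$ selects the wrong model with probability tending to one (Proposition~\ref{p:flat}).

\emph{Another divergence.} For a $\phi$-divergence with continuous $\phi''>0$, one explicit inequality decides whether the logarithmic penalty is always consistent on log-linear models. If the inequality fails, so does every penalty $o(\sqrt{n\ln\ln n})$ (Proposition~\ref{p:dich}). It fails for every such divergence that is finite at empty simulated categories.

Several ingredients are known. \citet{vuong} showed that two different, equally good approximations produce fluctuations of order $\sqrt n$, and \citet{sw} use penalties dominating $\sqrt{n\ln\ln n}$ for non-nested models for this reason. The expansion of a minimum attained at several points is due to \citet{danskin}, and its statistical use to \citet{shapiro}. Flat minima of arbitrary order occur for intrinsic means on the circle \citep{hh}. Minimum $\phi$-divergence estimation and model choice for misspecified categorical models are treated in the regular case by \citet{jg} and \citet{alba}. Here ties and flat minima arise inside a single log-linear model, where the likelihood admits neither. To our knowledge, these constructions, the two sharp constants and the characterization of the divergences are new.

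\section{Nested Models for Categorical Data}

This section fixes the divergences, the criteria and the meaning of consistency. It then introduces log-linear models and records the derivatives of their fit.

\subsection{Categorical Distributions and $\phi$-divergences}

Let $\triangle$ be the set of probability vectors in $\R^k$ with positive entries. The data are i.i.d.\ from $P=(P_1,\dots,P_k)\in\triangle$, and $\Ph$ is the empirical distribution of the first $n$ observations. Almost surely $\Ph\in\triangle$ for all large $n$.

A \emph{generator} is a function $\phi\in C^2(0,\infty)$ with $\phi''>0$ and $\phi(1)=0$. It defines the divergence $D_\phi(p,q)=\sum_i q_i\phi(p_i/q_i)$. We write
\[
B(x)=x\phi'(x)-\phi(x),\qquad\text{so that}\qquad B'(x)=x\phi''(x)>0 .
\]
Up to normalization and a shift of the argument, $B$ is the residual adjustment function of \citet{lindsay}.

The JSD is $\DJS(p,q)=\sum_i f(p_i,q_i)$, where
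\[
f(x,y)=\frac x2\ln\frac{2x}{x+y}+\frac y2\ln\frac{2y}{x+y}.
\]
Its generator is $\phi(x)=f(x,1)$, for which
\begin{equation}\label{e:js}
\phi'(x)=\frac12\ln\frac{2x}{1+x},\qquad B(x)=\frac12\ln\frac{1+x}{2}.
\end{equation}
The function $f$ is homogeneous of degree one and continuous on $[0,\infty)^2$. Moreover,
\begin{equation}\label{e:move}
\partial_y f(x,y)=\frac12\ln\frac{2y}{x+y}<\frac{\ln 2}{2}=\partial_y f(0,y),\qquad x,y>0 .
\end{equation}
Hence $\DJS(p,q)$ strictly increases when mass of $q$ is moved from categories with $p_i>0$ to a category with $p_i=0$.

\subsection{Penalized Criteria and Consistency}

\begin{assum}\label{a}
The true distribution $P$ lies in $\triangle$. The models $\M^{(1)}\subset\dots\subset\M^{(L)}$ are nonempty compact subsets of $\triangle$, with integer dimensions $d_1<\dots<d_L$.
\end{assum}

This assumption is in force throughout. Put $\rho_l(p)=\min_{q\in\M^{(l)}}D_\phi(p,q)$. Let $\Pi_l$ be the set of minimizers for $p=P$. We call its elements the \emph{projections} of $P$ on $\M^{(l)}$. The correct choice is
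\[
l^*=\min\{l:\rho_l(P)=\rho_L(P)\},
\]
so each divergence is judged by its own notion of best approximation. Note that $\Pi_{l^*}\subset\Pi_L$.

For a deterministic penalty $c_n$ we consider the criterion
\begin{equation}\label{e:crit}
2n\rho_l(\Ph)+d_l\,c_n .
\end{equation}
It is \emph{consistent} if, almost surely, $l^*$ is its only minimizer for all large $n$. It \emph{overfits} if some $l>l^*$ has a strictly smaller value than $l^*$. The criterion $\SIC$ is the case $D_\phi=\DJS$ and $c_n=\frac12\ln(n/8\pi)$.

Define the gain in fit by
\[
G(p)=\rho_{l^*}(p)-\rho_L(p)\ge0,\qquad T_n=2nG(\Ph).
\]
If $c_n=o(n)$, continuity of the $\rho_l$ and the strong law eventually exclude every $l<l^*$. The criterion is then consistent provided that, almost surely, $T_n<c_n$ for all large $n$. If $L=2$, $l^*=1$ and $d_2=d_1+1$, it overfits exactly when $T_n>c_n$.

\subsection{Log-linear Models}

Take weights $b_i>0$ and predictors $\alpha_1,\dots,\alpha_k$ that affinely span $\R^d$, and put
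\[
q_i(\theta)=\frac{b_i e^{\langle\alpha_i,\theta\rangle}}{\sum_j b_j e^{\langle\alpha_j,\theta\rangle}} .
\]
The models are \emph{log-linear} if $\M^{(l)}=\{q(\theta):\theta\in\Theta^{(l)}\}$ for nested compact convex sets $\Theta^{(l)}$ of dimensions $d_l$. This parameterization is analytic and identifiable, and it has nonsingular Fisher information.

Our lower bounds use a narrower class. A \emph{standard pair} has $L=2$, equal weights $b_i$, $\Theta^{(2)}=[-R,R]^d$ for some $R>0$, and $\Theta^{(1)}=\{\theta\in\Theta^{(2)}:\theta_d=0\}$. After $\alpha_k$ is subtracted from all predictors, these are nested models as in \citet[Example 1]{crk}. For $d=1$ the smaller model consists of the uniform distribution.

\begin{lemma}\label{l:hess}
Let $F(p,\theta)=D_\phi(p,q(\theta))$ for $p\in\triangle$. With $q=q(\theta)$, $x_i=p_i/q_i$ and $\mu=\sum_iq_i\alpha_i$,
\[
\nabla_\theta F=-\sum_i q_iB(x_i)(\alpha_i-\mu),\qquad
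\nabla^2_\theta F=\sum_i q_iw_i(\alpha_i-\mu)(\alpha_i-\mu)^T,
\]
where
\begin{equation}\label{e:w}
w_i=x_iB'(x_i)-B(x_i)+\sum_jq_jB(x_j).
\end{equation}
\end{lemma}

The computation is in Appendix~\ref{app:a}. For the JSD, Equation~\eqref{e:js} gives
\begin{equation}\label{e:wjs}
2w_i=\frac{x_i}{1+x_i}-\ln(1+x_i)+\sum_jq_j\ln(1+x_j).
\end{equation}
We abbreviate $F(P,\theta)$ to $F(\theta)$.

\section{The Gain in Fit of a Superfluous Model}

We first find the size of $T_n$ when the projection is regular, and then when several projections are tied. Thereafter we construct ties within standard pairs. The results of this section hold for every generator.

We use the law of the iterated logarithm of \citet{hw} in the following form. For each $g\in\R^k$, regarded as a function of the category,
\begin{equation}\label{e:lil}
\limsup_{n\to\infty}\frac{n\langle g,\Ph-P\rangle}{\sqrt{n\ln\ln n}}=\sqrt{2\,{\rm Var}_P(g)}\qquad\text{a.s.}
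\end{equation}
In particular, $n\|\Ph-P\|^2=O(\ln\ln n)$ almost surely.

\subsection{A Regular Projection}

\begin{lemma}\label{l:reg}
Let the models be log-linear. Suppose that $F$ has a unique minimizer $\theta_0$ on $\Theta^{(L)}$ and that $\nabla^2F(\theta_0)$ is positive definite. Then $T_n=O(\ln\ln n)$ almost surely.
\end{lemma}

\begin{proof}
Convexity of $\Theta^{(L)}$ gives $\langle\nabla F(\theta_0),\theta-\theta_0\rangle\ge0$ on this set. Taylor's formula near $\theta_0$, and compactness elsewhere, give $F(\theta)-F(\theta_0)\ge c\|\theta-\theta_0\|^2$ on $\Theta^{(L)}$ for some $c>0$. For $p$ near $P$, Lemma~\ref{l:hess} bounds the gradient of $F(p,\cdot)-F(\cdot)$ on $\Theta^{(L)}$ by $C\|p-P\|$. Hence
\[
F(p,\theta_0)-F(p,\theta)\le C\|p-P\|\,\|\theta-\theta_0\|-c\|\theta-\theta_0\|^2\le\frac{C^2}{4c}\|p-P\|^2 .
\]
Since $\theta_0\in\Theta^{(l^*)}$, the right-hand side bounds $G(p)$. Now apply Equation~\eqref{e:lil}.
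\end{proof}

\subsection{Tied Projections}

For $q,q'\in\triangle$ put
\[
g_q=\bigl(\phi'(P_i/q_i)\bigr)_{i=1}^k,\qquad \sigma(q,q')=2\sqrt{{\rm Var}_P(g_q-g_{q'})}.
\]
If $q\ne q'$, then $q-q'$ has entries of both signs. So does $g_q-g_{q'}$, and thus $\sigma(q,q')>0$.

\begin{lemma}\label{l:tie}
For every $q^0\in\Pi_{l^*}$,
\[
\limsup_{n\to\infty}\frac{T_n}{\sqrt{n\ln\ln n}}\le\sqrt2\,\max_{q\in\Pi_L}\sigma(q^0,q)\qquad\text{a.s.},
\]
with equality if $\Pi_{l^*}=\{q^0\}$. If $\Pi_{l^*}=\{q^0\}\ne\Pi_L$ and $c_n=o(\sqrt n)$, then $\liminf_n\Pr(T_n>c_n)\ge1/2$.
\end{lemma}

\begin{proof}
Uniformly in $q\in\M^{(L)}$,
\[
D_\phi(P+h,q)=D_\phi(P,q)+\langle g_q,h\rangle+O(\|h\|^2).
\]
This yields Danskin's expansion
\begin{equation}\label{e:dan}
\rho_l(P+h)=\rho_l(P)+\min_{q\in\Pi_l}\langle g_q,h\rangle+o(\|h\|).
\end{equation}
Indeed, the upper bound follows by inserting the elements of $\Pi_l$. For the lower bound, a minimizer $q_h$ at $P+h$ satisfies $D_\phi(P,q_h)\ge\rho_l(P)$, and by compactness its distance to $\Pi_l$ tends to zero with $h$. Subtracting the expansions for $l^*$ and $L$ gives
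\begin{equation}\label{e:G}
G(P+h)\le\max_{q\in\Pi_L}\langle g_{q^0}-g_q,h\rangle+o(\|h\|),
\end{equation}
with equality if $\Pi_{l^*}=\{q^0\}$.

Take $h=\Ph-P$ and apply Equation~\eqref{e:lil} to a finite $\eta$-net of the compact set $\{g_{q^0}-g_q:q\in\Pi_L\}$. The error caused by the net is $O(\eta\sqrt{n\ln\ln n})$ in $T_n$. Letting $\eta\to0$ along a sequence proves the first claim.

For the last claim fix $q\in\Pi_L\setminus\{q^0\}$. By the equality in \eqref{e:G}, $T_n/\sqrt n$ is bounded below by a variable converging in law to $N(0,\sigma(q^0,q)^2)$.
\end{proof}

\subsection{Construction of Ties by Reflection}

Call $(b,\alpha,P)$ a \emph{mirror design} if $d=1$, the weights $b_i$ are rational, and some permutation of the categories preserves $b$ and $P$ and sends $\alpha$ to $-\alpha$. The function $F$ of a mirror design is even.

\begin{lemma}\label{l:mirror}
In a mirror design, $F$ attains its minimum over $\R$. Suppose that $\theta^*>0$ is a minimizer. Then there are a standard pair with $d=2$ and a true distribution outside both models such that:
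\begin{enumerate}
\item $l^*=1$, and $\Pi_1$ is a single point $q^0$;
\item $\Pi_2$ contains a point $q\ne q^0$ for which $\sigma(q^0,q)$ equals the value $\sigma(q(\theta^*),q(-\theta^*))$ of the mirror design;
\item every ratio of a true probability to its value under a projection is one of the ratios $P_i/q_i(\theta)$ of the mirror design, with $\theta$ a minimizer of $F$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{l:hess},
\[
F'(\theta)=-\frac12\sum_{i,j}q_iq_j(\alpha_i-\alpha_j)\bigl(B(x_i)-B(x_j)\bigr).
\]
For large $\theta$, the inequality $\alpha_i>\alpha_j$ implies $x_i<x_j$, so $F'(\theta)>0$. As $F$ is even, its minimizers form a nonempty compact set.

Scale the $b_i$ to be integers. Split category $i$ into $b_i$ categories of weight one, each with predictor $\alpha_i$ and true probability $P_i/b_i$. This changes neither the ratios $x_i$, nor $F$, nor $\sigma$. We may therefore assume equal weights.

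Now use the categories $(i,z)$ with $z\in\{0,1\}$, and write $r_z(t)=e^{zt}/(1+e^t)$. Take the true distribution $\widetilde P_{iz}=P_i\,r_z(\theta^*)$ and the predictors $(\alpha_i+z,\alpha_i)$. They affinely span $\R^2$ and give the model
\[
\widetilde q_{iz}(\theta_1,\theta_2)=q_i(\theta_1+\theta_2)\,r_z(\theta_1).
\]
Jensen's inequality in $z$ shows that $D_\phi(\widetilde P,\widetilde q(\theta_1,\theta_2))\ge F(\theta_1+\theta_2)$, with equality exactly when $\theta_1=\theta^*$. The minimizers over $\R^2$ are thus the points $(\theta^*,\theta-\theta^*)$ with $\theta$ a minimizer of $F$. Choose $R$ so large that they all lie in the interior of $[-R,R]^2$.

Only $(\theta^*,0)$ belongs to the smaller model, and $(\theta^*,-2\theta^*)$ gives the second projection. At every minimizer the factor $r_z(\theta^*)$ cancels from the ratios, which proves 2 and 3. Finally, a distribution with two projections does not belong to the model.
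\end{proof}

\begin{example}\label{ex:three}
For the JSD, take $b=(1,1,3)$, $\alpha=(1,-1,0)$ and $P=(0.494,0.494,0.012)$. At $\theta=0$ the ratios are $(2.47,2.47,0.02)$, and Equation~\eqref{e:wjs} gives
\[
2w_1=2w_2=\frac{2.47}{3.47}-\frac35\ln\frac{3.47}{1.02}<0.72-0.73<0 .
\]
Hence $F''(0)<0$, and $F$ has a minimizer $\theta^*>0$. By Lemma~\ref{l:tie}, $\SIC$ prefers a large parameter interval to the equally good model $\{q(\theta^*)\}$ with probability at least $1/2-o(1)$. Lemma~\ref{l:mirror} gives the same failure for a standard pair on ten categories. This contradicts the last proposition of \citet[Section 5.3]{crk}.
\end{example}

\section{Properties of the JSD-Razor under Misspecification}\label{s:js}

In this section $D_\phi=\DJS$. We determine the smallest universally consistent penalty and then the range of misspecification that the logarithmic penalty tolerates. Finally we treat unique projections. Appendix~\ref{app:b} shows that the three propositions also hold for the expected JSD between observed and simulated data, provided the simulated sample has size at least $n$.

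\subsection{The Minimal Penalty}

Put
\[
\kappa=\max_{x>0}\frac{\ln^2(1+x)}{x}=0.6476\ldots,\qquad c^*=2\sqrt\kappa=1.609\ldots .
\]
The derivative of the maximized function has the sign of $2x/(1+x)-\ln(1+x)$, which is positive on $(0,2]$. The maximizer $x^*=3.92\ldots$ therefore exceeds $2$.

\begin{proposition}\label{p:const}
\begin{enumerate}
\item[(i)] If $c_n=o(n)$ and $\liminf_n c_n/\sqrt{n\ln\ln n}\ge c^*$, then the criterion \eqref{e:crit} is consistent for every $k$ and for all models and true distributions satisfying Assumption~\ref{a}.
\item[(ii)] If $\limsup_n c_n/\sqrt{n\ln\ln n}<c^*$, then there are a standard pair and a true distribution outside both models for which the criterion almost surely overfits infinitely often.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) For $q,q'\in\triangle$ put $U_i=\ln(1+q_i/P_i)$ and $V_i=\ln(1+q'_i/P_i)$. By Equation~\eqref{e:js}, $2(g_q-g_{q'})=V-U$. As $U$ and $V$ are positive,
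\[
\sigma(q,q')^2\le\sum_iP_i(U_i-V_i)^2<\sum_iP_i(U_i^2+V_i^2)\le\kappa\sum_i(q_i+q'_i)=2\kappa .
\]
The maximum in Lemma~\ref{l:tie} is attained, so $\limsup_n T_n/\sqrt{n\ln\ln n}<c^*$ almost surely.

(ii) Let $a=1/x^*<1/2$. For small rational $\epsilon>0$ consider the mirror design
\[
\alpha=(1,-1,0,0),\qquad b=(\epsilon,\epsilon,\epsilon,1-3\epsilon),\qquad P=(a,a,1-2a-\epsilon,\epsilon).
\]
Let $\theta_\epsilon\ge0$ minimize $F$, and put $q^\epsilon=q(\theta_\epsilon)$. The normalizing sum is at least one, so $q^\epsilon_2,q^\epsilon_3\le\epsilon$. Every limit point of $q^\epsilon$ as $\epsilon\to0$ thus has the form $(t,0,0,1-t)$.

Comparison with $\theta\to\infty$ gives $\DJS(P,q^\epsilon)\le\DJS(P,(1,0,0,0))$. With $P^0=(a,a,1-2a,0)$, continuity then yields
\[
\DJS\bigl(P^0,(t,0,0,1-t)\bigr)\le\DJS\bigl(P^0,(1,0,0,0)\bigr).
\]
By Equation~\eqref{e:move} this forces $t=1$. Hence $q^\epsilon\to(1,0,0,0)$, and in particular $\theta_\epsilon>0$ for small $\epsilon$.

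The distributions $q(\theta_\epsilon)$ and $q(-\theta_\epsilon)$ differ by an exchange of their first two entries. Therefore
\[
\sigma\bigl(q(\theta_\epsilon),q(-\theta_\epsilon)\bigr)^2=2a\ln^2\frac{a+q^\epsilon_1}{a+q^\epsilon_2}\longrightarrow2a\ln^2(1+1/a)=2\kappa .
\]
Fix $\epsilon$ so small that $\sqrt2\,\sigma$ exceeds $\limsup_n c_n/\sqrt{n\ln\ln n}$. Lemmas~\ref{l:mirror} and~\ref{l:tie} complete the proof.
\end{proof}

\subsection{The Range of Validity of the Logarithmic Penalty}

Let $\Lambda^*=2.373\ldots$ be the solution in $(1,\infty)$ of
\[
\ln(1+\Lambda)=\frac{\Lambda^2}{\Lambda^2-1}.
\]
It is unique because the left side increases and the right side decreases. The function
\[
W(\Lambda)=\frac{\Lambda}{1+\Lambda}-\Bigl(1-\frac1\Lambda\Bigr)\ln(1+\Lambda)
\]
vanishes at $\Lambda^*$ and is negative for $\Lambda>\Lambda^*$.

\begin{proposition}\label{p:ratio}
\begin{enumerate}
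\item[(i)] Let the models be log-linear, and suppose that $\max_iP_i/q_i\le\Lambda^*$ for every $q\in\Pi_L$. Then the criterion is consistent whenever $c_n=o(n)$ and $c_n/\ln\ln n\to\infty$. In particular, $\SIC$ is consistent.
\item[(ii)] For every $\Lambda>\Lambda^*$ there are a standard pair and a true distribution outside both models, with $\max_iP_i/q_i\le\Lambda$ for every $q\in\Pi_2$, such that every penalty $c_n=o(\sqrt n)$ overfits with probability at least $1/2-o(1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Each $\ln q_i(\theta)$ is concave, so the set
\[
\mathcal K=\{\theta\in\Theta^{(L)}:P_i\le\Lambda^*q_i(\theta)\text{ for all }i\}
\]
is convex. On $\mathcal K$ we have $0<x_j\le\Lambda^*$, and hence $\ln(1+x_j)\ge x_j\ln(1+\Lambda^*)/\Lambda^*$. This is strict for some $j$, because $\sum_jq_jx_j=1<\Lambda^*$. The function $x/(1+x)-\ln(1+x)$ is decreasing. Equation~\eqref{e:wjs} therefore gives $2w_i>W(\Lambda^*)=0$ for all $i$.

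Thus $\nabla^2F$ is positive definite on a convex set that contains all minimizers. The minimizer is then unique, and Lemma~\ref{l:reg} applies.

(ii) Fix $x\in(\Lambda^*,\Lambda)$. For rational $u\in(0,1/x)$ put
\[
\alpha^0=(1,-1,0),\qquad b^0=(u/2,u/2,1-u),\qquad P^0=(ux/2,ux/2,1-ux).
\]
At $\theta=0$ the ratios are $(x,x,y)$ with $y=(1-ux)/(1-u)<1$, and
\[
2w_1=2w_2=\frac x{1+x}-(1-u)\ln\frac{1+x}{1+y}\longrightarrow W(x)<0\qquad\text{as }u\uparrow1/x .
\]
Fix $u$ with $w_1<0$, so that the second derivative of the fit at zero is negative.

We add two categories that keep all global minimizers close to $b^0$. For a large integer $K$ take the mirror design
\[
\alpha=(\alpha^0,K,-K),\qquad b=(b^0,K^{-3},K^{-3}),\qquad P\propto(P^0,K^{-12},K^{-12}).
\]
The new categories contribute $O(K^{-3}K^2)$ to $F''(0)$, and the other terms converge to their former values. So $F''(0)<0$ for large $K$, and zero is not a minimizer. Let $\theta_K>0$ be any minimizer. Then
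\begin{equation}\label{e:wall}
\limsup_{K\to\infty}F(\theta_K)\le\lim_{K\to\infty}F(0)=\DJS(P^0,b^0)<\ln2 .
\end{equation}

Suppose that $K\theta_K>6\ln K$ along a subsequence. The odds of the fourth category are then at least $\frac12K^{-3}e^{(K-1)\theta_K}\to\infty$. This gives $F(\theta_K)\to\ln2$, contrary to \eqref{e:wall}. Hence $K\theta_K\le6\ln K$ for large $K$, and $\theta_K\to0$.

Every limit point of $q(\theta_K)$ now has the form $((1-t)b^0,t,0)$. Equations~\eqref{e:move} and~\eqref{e:wall} force $t=0$. Consequently the normalizing sum tends to one, and $q_4(\theta_K)\ge q_5(\theta_K)\ge(1-o(1))K^{-9}$. The ratios at $\theta_K$ therefore converge to $(x,x,y,0,0)$.

This holds for every choice of the minimizers $\theta_K$. By symmetry, for large $K$ all ratios at all minimizers are at most $\Lambda$. Lemmas~\ref{l:mirror} and~\ref{l:tie} give the claim.
\end{proof}

\subsection{A Unique but Flat Projection}

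The counterexamples so far have several projections. Excluding ties by assumption does not lower the exponent $1/2$ of the required penalty.

\begin{proposition}\label{p:flat}
Let $\gamma<1/2$ and $\delta>0$. There are $k$, a standard pair with $d=1$, and a true distribution $P$ outside both models such that:
\begin{enumerate}
\item the uniform distribution $P_U$ is the only projection of $P$ on the larger model, and $\DJS(P,P_U)<\delta$;
\item every penalty $c_n=O(n^\gamma)$ overfits with probability tending to one.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix an integer $r\ge2$ with $\beta:=(r-1)/(2r-1)>\gamma$. We construct a model in which $F(\theta)-F(0)$ has exact order $\theta^{2r}$.

\medskip\noindent\emph{Step one: a pair of categories.} Let $\psi(s)=f(1,e^s)$. Homogeneity gives $f(x,e^t)=x\psi(t-\ln x)$, so for $t$ near zero
\[
f(x,e^t)+f(x,e^{-t})=2f(x,1)+\sum_{m\ge1}a_m(x)t^{2m},\qquad a_m(x)=\frac{2x\,\psi^{(2m)}(-\ln x)}{(2m)!}.
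\]
By Equation~\eqref{e:move},
\[
\psi'(s)=\frac{e^s}2\bigl(s+\ln2-\ln(1+e^s)\bigr)=\frac{e^s}2\bigl(\ln2-\ln(1+e^{-s})\bigr).
\]
Expand the logarithms in power series and differentiate termwise. For each $j\ge1$ this gives $\psi^{(j)}(s)=\frac12e^s(s+O(1))$ as $s\to-\infty$, and $\psi^{(j)}(s)=\frac12e^s\ln2+O(1)$ as $s\to\infty$. Thus every $a_m(x)$ is positive for small $x$ and negative for large $x$.

\medskip\noindent\emph{Step two: cancellation.} Let
\[
S=\bigl\{(a_m(x)v^{2m})_{m=1}^r:x>0,\ v>0\bigr\}\subset\R^r .
\]
The convex cone generated by $S$ is all of $\R^r$. Otherwise some $\lambda\ne0$ would satisfy $\sum_m\lambda_ma_m(x)v^{2m}\ge0$ for all $x,v>0$. Letting $v\downarrow0$ would give $\lambda_ma_m(x)\ge0$ for all $x$ at the first $m$ with $\lambda_m\neq0$, contrary to step one.

Choose $x_0$ with $a_m(x_0)>0$ for all $m\le r$, and define
\[
\Psi(u_1,\dots,u_r)=\Bigl(a_m(x_0)\sum_{j=1}^ru_j^{2m}\Bigr)_{m=1}^r .
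\]
By Vandermonde's formula, its Jacobian is nonsingular when the $u_j$ are distinct and positive. Let $e_r=(0,\dots,0,1)$, and write $e_r-\Psi(1,\dots,r)$ as a nonnegative combination of finitely many $s_i\in S$. Approximate the coefficients by rationals $n_i/N\ge0$. If the approximation is close enough, the inverse function theorem gives distinct positive $u_j$ with
\[
N\Psi(u)+\sum_in_is_i=Ne_r .
\]
List each pair $(x_0,u_j)$ $N$ times and the pair defining each $s_i$ $n_i$ times. Call the resulting list $(x_j,v_j)_{j=1}^J$. Then
\[
A(\theta):=\sum_{j=1}^J\bigl[f(x_j,e^{v_j\theta})+f(x_j,e^{-v_j\theta})\bigr]=A(0)+N\theta^{2r}+O(\theta^{2r+2}).
\]
The coefficients of $\theta^2,\dots,\theta^{2r}$ in $A$ have a nonsingular Jacobian with respect to $u$.

\medskip\noindent\emph{Step three: normalization.} Let $k$ be large and $\epsilon=1/k$. For each $j$ take two categories, with predictors $\pm v_j$ and true probability $\epsilon x_j$ each. Give each of the other $k-2J$ categories predictor zero and true probability $\epsilon y$, where $y=(1-2\epsilon\sum_jx_j)/(1-2\epsilon J)$. Use equal weights, and put $Z=1+2\epsilon\sum_j(\cosh(v_j\theta)-1)$. Then
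\[
kF(\theta)=\sum_{j=1}^J\bigl[f(x_j,e^{v_j\theta}/Z)+f(x_j,e^{-v_j\theta}/Z)\bigr]+(\epsilon^{-1}-2J)f(y,1/Z).
\]
Both $f$ and its gradient vanish at $(1,1)$, so the analytic function $f(y,1/Z)$ is divisible by $\epsilon^2$. The right-hand side is therefore analytic in $(\theta,u,\epsilon)$ near $\epsilon=0$. It is even in $\theta$ and equals $A(\theta)$ at $\epsilon=0$. By the implicit function theorem, for every large $k$ we can adjust $u$ so that
\[
kF(\theta)=kF(0)+N\theta^{2r}+O(\theta^{2r+2}).
\]
Since $F(0)=O(1/k)$, we can fix such a $k$ with $F(0)<\delta$. Choose $R>0$ so small that zero is the only minimizer on $[-R,R]$. If $P$ were $P_U$, Lemma~\ref{l:hess} would give $F''(0)>0$. Hence $F(0)>0$, and $P$ lies outside both models. This proves 1.

\medskip\noindent\emph{Step four: the gain.} By Lemma~\ref{l:hess}, $\partial_\theta F(p,0)=-k^{-1}\sum_i\alpha_iB(kp_i)$. This vanishes at $p=P$. Its gradient there is $(-\alpha_iB'(kP_i))_i$, which has entries of both signs. Hence $\xi_n=\sqrt n\,\partial_\theta F(\Ph,0)$ converges in law to a nondegenerate normal variable $\xi$.

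For $p$ near $P$ and $|\theta|\le R$, Taylor's formula for $F(p,\cdot)-F(\cdot)$ gives
\[
F(p,\theta)-F(p,0)\le\theta\,\partial_\theta F(p,0)+C\|p-P\|\theta^2+C\theta^{2r}.
\]
Fix $\eta>0$, and insert $p=\Ph$ and $\theta=-\eta\,{\rm sign}(\xi_n)\,n^{-1/(4r-2)}$. We obtain
\[
T_n\ge2n^{\beta}\bigl(\eta|\xi_n|-C\eta^{2r}-o_P(1)\bigr).
\]
As $c_n=o(n^\beta)$, it follows that $\liminf_n\Pr(T_n>c_n)\ge\Pr(|\xi|>C\eta^{2r-1})$. Letting $\eta\downarrow0$ proves 2.
\end{proof}

\section{Replacing the JSD by Another $\phi$-divergence}

We return to a general generator. We first characterize the divergences that admit a logarithmic penalty, and then show that the distinction persists for arbitrary selection rules.

\subsection{A Necessary and Sufficient Condition}

Consider the condition
\begin{equation}\tag{C}
\sup_{x>0}\bigl(B(x)-xB'(x)\bigr)\le\inf_{E X=1}E\,B(X),
\end{equation}
where $X$ ranges over positive random variables with finitely many values. It says that no tangent line of $B$ has an intercept above the value at $1$ of the lower convex envelope of $B$.

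\begin{proposition}\label{p:dich}
\begin{enumerate}
\item[(i)] If {\rm(C)} holds, then the criterion \eqref{e:crit} is consistent for all log-linear models and all $P\in\triangle$ whenever $c_n=o(n)$ and $c_n/\ln\ln n\to\infty$.
\item[(ii)] If {\rm(C)} fails, then there are a standard pair and a true distribution outside both models with the following properties. Every penalty $c_n=o(\sqrt{n\ln\ln n})$ almost surely overfits infinitely often, and every penalty $c_n=o(\sqrt n)$ overfits with probability at least $1/2-o(1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Since $\sum_jq_jx_j=1$, condition (C) makes all the weights in Equation~\eqref{e:w} nonnegative. We show that they are positive.

The function $t\mapsto\inf\{E\,B(X):EX=t\}$ is convex on $(0,\infty)$, is at most $B$, and is finite at $1$ by (C). It is therefore finite everywhere and has a supporting line $\ell$ at $1$. Thus $\ell\le B$, and $\ell(1)$ is the right-hand side of (C). If $w_i=0$, then
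\[
\sum_jq_jB(x_j)=B(x_i)-x_iB'(x_i)\le\ell(1)=\sum_jq_j\ell(x_j).
\]
This forces $B(x_j)=\ell(x_j)$ for all $j$, so $\ell$ is the tangent of $B$ at $x_i$. But then $w_i=\ell(1)-\ell(0)=B'(x_i)>0$, a contradiction. Hence $\nabla_\theta^2F(p,\theta)$ is positive definite for all $p\in\triangle$ and all $\theta$, and Lemma~\ref{l:reg} applies.

(ii) There are $x_0>0$, values $x_j>0$ and probabilities $b_j>0$, $1\le j\le J$, such that $\sum_jb_jx_j=1$ and
\[
x_0B'(x_0)-B(x_0)+\sum_jb_jB(x_j)<0 .
\]
Give these $J$ categories predictor zero. Add two categories with value $x_0$, a small rational weight $\epsilon$, and predictors $\pm1$. Replace the $b_j$ by nearby rationals so that all weights sum to one. Let $P$ be proportional to weight times value.

This is a mirror design. Its ratios at $\theta=0$ are the chosen values multiplied by a common factor, which tends to one as the perturbation vanishes. By continuity of $B$ and $B'$, both new categories have $w_i<0$ when the perturbation is small. Then $F''(0)<0$, so zero is not a minimizer. Lemmas~\ref{l:mirror} and~\ref{l:tie} give the claim.
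\end{proof}

A category with $p_i>0=q_i$ contributes $p_i\lim_{x\to\infty}\phi(x)/x$ to the divergence. This limit must be finite if the divergence between observed and simulated frequencies is to have a finite expectation.

\begin{corollary}\label{c:finite}
If $\lim_{x\to\infty}\phi(x)/x<\infty$, then {\rm(C)} fails.
\end{corollary}

\begin{proof}
Here $B(x)/x=\phi'(x)-\phi(x)/x\to0$. Let $X$ have mean one and take the values $1/2$ and $z$. As $z\to\infty$, $E\,B(X)\to B(1/2)$. Condition (C) would thus give $xB'(x)\ge B(x)-B(1/2)$ for all $x$. This says that $(B(x)-B(1/2))/x$ is nondecreasing. But this function is positive at $1$ and tends to zero.
\end{proof}

\begin{example}
Condition (C) holds whenever $B$ is convex, since then $B(x)-xB'(x)\le B(0+)\le E\,B(X)$. For the power divergences, given by $\phi''(x)=x^{a-2}$, it therefore holds when $a\ge1$. By Corollary~\ref{c:finite} it fails when $a<1$. So the Kullback--Leibler and Pearson divergences satisfy it, and the squared Hellinger distance does not.

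The converse of Corollary~\ref{c:finite} is false. Adding any positive multiple of the JSD to the Kullback--Leibler divergence makes the left side of (C) infinite.

For an intermediate case, take $\phi(x)=x\ln x+\lambda(x-1)^2/(x+1)$ with $\lambda\ge0$. With $s=x/(1+x)$ we have $B(x)=x+\lambda(4s^2-1)$ and $B(x)-xB'(x)=\lambda(4s^2(2s-1)-1)$. The two sides of (C) equal $3\lambda$ and $1-\lambda$, so it holds exactly when $\lambda\le1/4$.
\end{example}

\subsection{A Lower Bound for Arbitrary Selection Rules}

For two nested models, let $\Gamma(p)=\rho_1(p)-\rho_2(p)$ be the advantage of the larger one. We now let the $n$ observations come from a distribution $P^{(n)}$ and ask how small an advantage a consistent rule can detect.

\begin{proposition}\label{p:any}
\begin{enumerate}
\item[(i)] Let {\rm(C)} hold and let the two models be log-linear. If $P^{(n)}\to P\in\triangle$ and $n\Gamma(P^{(n)})/\ln n\to\infty$, then the criterion with $c_n=\frac12\ln(n/8\pi)$ selects the larger model with probability tending to one under $P^{(n)}$.
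\item[(ii)] Let {\rm(C)} fail, and take the pair and the distribution $P$ constructed for Proposition~\ref{p:dich}(ii). There are $P^{(n)}\to P$, with $\Gamma(P^{(n)})\ge n^{-1/2}$ for large $n$, such that every rule that selects the smaller model with probability tending to one under $P$ also does so under $P^{(n)}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) We work in the affine hull of $\triangle$. For $p$ in a small ball around $P$, the function $F(p,\cdot)$ is uniformly strongly convex on $\Theta^{(2)}$, and its gradient is Lipschitz in $p$. Its minimizer $\theta_l(p)$ on $\Theta^{(l)}$ is therefore Lipschitz in $p$. By Equation~\eqref{e:dan}, applied at $p$, the function $\rho_l$ has the Lipschitz derivative $h\mapsto\sum_i\phi'(p_i/q_i(\theta_l(p)))h_i$.

So $\nabla\Gamma$ is $C$-Lipschitz on the ball. Enlarge $C$ so that $p-\nabla\Gamma(p)/C$ stays in the ball for $p$ near $P$. Then
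\[
0\le\Gamma\bigl(p-\nabla\Gamma(p)/C\bigr)\le\Gamma(p)-\|\nabla\Gamma(p)\|^2/(2C).
\]
It follows that $\Gamma(p+h)\ge\Gamma(p)-\sqrt{2C\Gamma(p)}\,\|h\|-C\|h\|^2/2$ for small $h$. Take $p=P^{(n)}$ and $h=\Ph-P^{(n)}$, which is of order $n^{-1/2}$ in probability. Then $\Gamma(\Ph)\ge\Gamma(P^{(n)})/2$ with probability tending to one, and the claim follows.

(ii) In this example $\Gamma=G$, $\Pi_1=\{q^0\}$, and there is $q\in\Pi_2\setminus\{q^0\}$. Since $g_{q^0}-g_q$ is not constant, we can choose $h$ with $\sum_ih_i=0$ and $\langle g_{q^0}-g_q,h\rangle=2$. Put $P^{(n)}=P+h/\sqrt n$. The equality in \eqref{e:G} gives $\Gamma(P^{(n)})\ge(2-o(1))/\sqrt n$.

The likelihood ratio of the two samples has second moment $(1+n^{-1}\sum_ih_i^2/P_i)^n$ under $P$, which is bounded. By the Cauchy--Schwarz inequality, events whose probability tends to zero under $P$ have the same property under $P^{(n)}$.
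\end{proof}

\section{Discussion and Conclusions}

Under misspecification, a logarithmic penalty is always adequate for log-linear models exactly when condition (C) holds. This condition excludes every generator for which the divergence stays finite at empty simulated categories. For the JSD, the boundary of universal consistency lies at the penalty $c^*\sqrt{n\ln\ln n}$, and the logarithmic penalty is safe for log-linear models up to the ratio $\Lambda^*$.

Two qualifications should be kept in mind. First, for given models the true distributions at which $\SIC$ fails form a Lebesgue null set. Each $\rho_l$ is locally a minimum of functions with uniformly bounded Hessians, and hence is locally the sum of a concave function and a quadratic. By Aleksandrov's theorem \citep[Section 6.4]{eg}, it has a second-order Taylor expansion almost everywhere. At such a point $P$, the relations $G\ge0$ and $G(P)=0$ give $G(P+h)=O(\|h\|^2)$, so $T_n=O(\ln\ln n)$. At a finite sample size, however, the effect of a tie extends over a neighborhood of radius of order $n^{-1/2}$, as in Proposition~\ref{p:any}.

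Second, the constant $c^*$ concerns deterministic penalties added to the divergence itself. Consistency can also be restored by minimizing
\[
\sqrt{2n\rho_l(\Ph)}+d_l\sqrt{\ln n},
\]
in the spirit of the square-root lasso \citep{bcw}. Since $\sqrt{\DJS}$ is a metric \citep{es}, the first term differs from $\sqrt{2n\rho_l(P)}$ by at most $(2n\DJS(\Ph,P))^{1/2}=O(\sqrt{\ln\ln n})$. This rule is therefore consistent under Assumption~\ref{a}, by the same triangle inequality that \citet{crk} use.

Our standard pairs may need many categories as the constants $c^*$ and $\Lambda^*$ or the exponent $1/2$ are approached. We have not determined the corresponding optimal values for a fixed number of categories.

\appendix

\section{Differential Calculus for the Fit of a Log-linear Model}\label{app:a}

We prove Lemma~\ref{l:hess}. The first two derivatives of $q_i\phi(p_i/q_i)$ with respect to $q_i$ are $-B(x_i)$ and $x_iB'(x_i)/q_i$. Put $v_i=\alpha_i-\mu$. Then
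\[
\nabla q_i=q_iv_i,\qquad\nabla^2q_i=q_i\Bigl(v_iv_i^T-\sum_jq_jv_jv_j^T\Bigr).
\]
The chain rule gives the stated gradient, and
\[
\nabla_\theta^2F=\sum_iq_i\bigl(x_iB'(x_i)-B(x_i)\bigr)v_iv_i^T+\Bigl(\sum_iq_iB(x_i)\Bigr)\sum_jq_jv_jv_j^T .
\]
This is the stated Hessian.

\section{The Expected JSD for Simulated Data}\label{app:b}

Let $\widehat Q$ be the empirical distribution of $m$ independent draws from $q\in\triangle$. We have $0\le\partial_y^2f(x,y)=x/(2y(x+y))\le1/(2y)$. The remainder in the first-order Taylor expansion of $f(p_i,y)$ at $y=q_i$ therefore lies between zero and
\[
\frac12\Bigl(y\ln\frac y{q_i}-y+q_i\Bigr)\le\frac{(y-q_i)^2}{2q_i}.
\]
Put $y=\widehat Q_i$, take expectations and sum over $i$. This gives
\[
0\le E\,\DJS(p,\widehat Q)-\DJS(p,q)\le\frac{k-1}{2m}.
\]
If $m\ge n$, minimizing the expected JSD in place of the JSD thus changes each value of the criterion \eqref{e:crit} by at most $k-1$. All comparisons in Section~\ref{s:js} hold with a margin tending to infinity, so Propositions~\ref{p:const}--\ref{p:flat} remain valid. This concerns the exact minimum of the expectation and does not account for the error of a numerical optimizer.

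\end{document}
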